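# Identification of the Stochastic Subsystem without Conditioning Assumptions: Noise Spectra in Relative Error and ARMA Models in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The known error bounds for identified noise models deteriorate when poles or zeros approach the unit circle, or when the system is close to one of lower order. We derive two algorithms whose bounds depend on the system only through its dimensions. The system has order $n$, $m$ inputs and $l$ outputs. It is in innovation form, with Gaussian noise and a noise spectrum that is nonsingular almost everywhere. Its poles, zeros and initial state are arbitrary.

From $N$ samples, taken with a white Gaussian input or without input, the first algorithm estimates the noise spectrum in relative error, and the frequency response relative to the noise. With high probability the squared error, truncated at one and averaged over frequency, is $O(n(m+l+\log N)\log^2N/N)$. This is minimax optimal up to logarithms. Other persistently exciting inputs, independent of the noise, give bounds that involve their order of excitation and their condition number.

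The second algorithm converts the estimate into a stable, minimum phase noise model. For one output it uses linear programs and returns an ARMA model of order $2n$ with the same bound, or of order $n$ with a bound $n$ times larger. The first algorithm, and the second for one output, run in polynomial time in a real number model. Both tolerate undermodelling.

**Key words:** Subspace identification, noise model, ARMA estimation, finite sample error bounds, low rank perturbation

## 1 Introduction

Subspace algorithms were introduced to obtain state space models without meeting the local minima of the likelihood. The N4SID algorithm of Van Overschee & De Moor (1994) is designed to recover the deterministic subsystem exactly at a finite horizon, but it only approximates the stochastic subsystem. Their first example has a noise zero at $0.9996$, and the approximation converges very slowly. They leave open both the statistical error and the relation with maximum likelihood.

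Much is now known for a fixed, well behaved system. Without inputs, canonical correlation algorithms are asymptotically normal (Bauer *et al.*, 1999) and efficient (Bauer, 2005). Finite sample bounds were given by Tsiamis & Pappas (2019) and He *et al.* (2025). They need a horizon longer than the memory of the Kalman filter, and the bounds for the model grow as the smallest Hankel singular value decreases. A subspace estimate can also fail to define a valid spectrum (Lindquist & Picci, 1996), which Mari *et al.* (2000) repair by convex programming.

Other guarantees are restricted in similar ways. Paulin & Elvira (2026) estimate VARMA models over a compact parameter set. Bakshi *et al.* (2023) find the deterministic subsystem in polynomial time when it is non-explosive and well conditioned. Dahlhaus (1988) lets spectral peaks grow with the sample size, within prescribed classes. Ostrovskii (2024) needs no conditioning, but estimates a signal in white noise.

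This paper asks whether the noise model needs any such restriction. The asymptotic formulas of Ljung (1985) suggest that it does not, since they give a relative variance of order $n/N$ for every system. We prove a finite sample statement of this kind that holds uniformly over all systems of order $n$ with Gaussian noise and an almost everywhere nonsingular noise spectrum. To our knowledge no uniform result of this kind was available, even for scalar ARMA processes. The results are the following.

- For innovation models with white Gaussian or no inputs, Algorithm 1 attains the rate $n(m+l)/N$ up to logarithms, in truncated relative error (Theorem 4). No estimator does better (Theorem 5).
- For one output, Algorithm 2 returns an ARMA model of order $2n$ at this rate, or of order $n$ at $n$ times this rate (Theorem 6). A weaker version holds for several outputs.
- For a stationary Gaussian process of arbitrary order, the truncated squared error of Algorithm 1 is at most a logarithmic factor times the sum of this rate and the Kullback-Leibler rate of the best model of order $n$ (Corollary 1).

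The starting point is the observation behind N4SID, that everything before a data window acts through $n$ initial states. N4SID estimates these states. We treat them as a disturbance of rank $n$ and of unlimited size. Apart from this disturbance, the covariance matrix of the window is block diagonal in the Fourier basis, in relative error. We then show that a low rank disturbance can spoil only a few blocks of a suitable fit.

Several ingredients are known. The low rank transient term is that of Pintelon *et al.* (1997), and Geoga (2024) uses a diagonal plus low rank structure to evaluate likelihoods. Convex diagonal plus low rank decompositions were studied by Saunderson *et al.* (2012), and rescaling of such matrices by Kelner *et al.* (2024). Our scaling step decreases the divergence studied by Sra (2016), and our horizons are combined by the rule of Lepski (1990).

Section 2 fixes the model and the error measure. Section 3 gives the main projection and section 4 the block diagonal fit. Sections 5 and 6 contain the two algorithms. Section 7 relates them to existing methods, section 8 gives examples, and section 9 concludes. Most proofs are in the appendices.

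## 2 Preliminaries

*In this section, we specify the systems, the error measure and the data matrices.*

We write $a\lesssim b$ when $a$ is at most an absolute constant times $b$. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. The unit circle is $\mathbb T$, and $\int$ without a measure is the average over $\mathbb T$.

*Polynomial time* means polynomially many arithmetic operations, elementary function evaluations, eigenvalue decompositions and linear programs, all of polynomial size. The polynomial is in $N$, the dimensions, and the logarithm of the condition number of the matrices (8). For rational data this logarithm is polynomial in the bit length. Rounding errors are not analysed.

### 2.1 System description

For $k=0,\dots,N-1$, with $N\ge3$, let

$$x_{k+1}=Ax_k+Bu_k+K(e_k+s_k),\qquad y_k=Cx_k+Du_k+J(e_k+s_k).\tag{1}$$

All matrices are real, $x_k\in\mathbb R^n$ with $n\ge1$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^l$. The case $m=0$ is allowed. The $e_k\in\mathbb R^q$ are independent standard Gaussian vectors, independent of the input.

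The sequence $s_k$ represents model error, of size $h^2=N^{-1}\sum_k|s_k|^2$. The model is exact when $h=0$. Both $s_k$ and $x_0$ are arbitrary and may depend on the whole noise sequence. Define

$$G(z)=D+C(zI-A)^{-1}B,\qquad H(z)=J+C(zI-A)^{-1}K,\qquad \Phi(z)=H(z)H(z)^*\quad(z\in\mathbb T).\tag{2}$$

Our only assumption on the system is that $\det\Phi$ is not identically zero. Let $Z_0$ be the finite set of points of $\mathbb T$ that are eigenvalues of $A$ or zeros of $\det\Phi$.

An innovation model has $q=l$. A model with process noise $w_k$, nonsingular measurement noise $v_k$ and a detectable pair $(A,C)$ can be put in this form. Its Riccati recursion, started at zero, increases to a solution $P\ge0$ of the algebraic Riccati equation. Let $K_0$ be the corresponding Kalman gain, and draw an auxiliary $\tilde x_0\sim\mathcal N(0,P)$. Put $\iota_k=C\tilde x_k+v_k$ and $\tilde x_{k+1}=A\tilde x_k+w_k-K_0\iota_k$. Then $\iota_k$ is white, and $x_k-\tilde x_k$ is the state of a model (1) driven by $\iota_k$, with the same $G$ and $\Phi$.

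### 2.2 The error measure

For positive definite $X$ and $X'$, let $d(X,X')$ be the least $t\ge0$ with $\exp(-t)X\le X'\le\exp(t)X$. This is a metric, and it is invariant under congruence. For scalars it equals $|\log(X'/X)|$.

We combine the two subsystems in

$$\Sigma(z)=\begin{pmatrix}I&G^*\\ G&GG^*+\Phi\end{pmatrix}.$$

A positive definite estimate $\tilde\Sigma$ gives $\tilde G=\tilde\Sigma_{21}\tilde\Sigma_{11}^{-1}$ and $\tilde\Phi=\tilde\Sigma_{22}-\tilde G\tilde\Sigma_{12}$. The error at $z$ is

$$\operatorname{err}(z)=\min\Big\{1,\ \max\big(d(\tilde\Phi,\Phi),\ \|\Phi^{-1/2}(\tilde G-G)\|\big)\Big\}.\tag{3}$$

Thus the valleys of the noise spectrum must be found as accurately as its peaks. We have

$$\operatorname{err}(z)\le5\min\{1,d(\tilde\Sigma,\Sigma)\}.\tag{4}$$

To see this, let $t=d(\tilde\Sigma,\Sigma)\le1$. Schur complements are monotone and homogeneous, so $d(\tilde\Phi,\Phi)\le t$. Next apply the block lower triangular congruence that maps $\Sigma$ to $I$. The regression coefficient of the transformed $\tilde\Sigma$ is $\Phi^{-1/2}(\tilde G-G)$, and its norm is at most $(\exp t-1)\exp t\le5t$.

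### 2.3 Block Hankel matrices

For a horizon $i$, put $j=N-i+1$. The matrix $U$ has the blocks $N^{-1/2}u_{a+t}$, for $0\le a<i$ and $0\le t<j$. The matrices $Y$, $E$ and $S$ are formed in the same way from $y$, $e$ and $s$. The padded matrices $\bar U$ and $\bar E$ have the columns $-i<t<N$, with zeros outside the record. The orthogonal projector on the row space of $U$ is $\Pi$.

We assume that the input is persistently exciting of order $\bar\imath$ with condition number $\kappa$:

$$UU^t\ge I\quad\text{and}\quad\bar U\bar U^t\le\kappa^2I\qquad\text{at the horizon }\bar\imath.\tag{5}$$

The lower bound fixes the units of the input. The same inequalities then hold at all smaller horizons. Without inputs we set $\bar\imath=N$, $\kappa=1$ and $\Pi=0$.

Fix $0<\delta<1/2$ and put $\lambda=m+q+\log(N/\delta)$.

**Lemma 1 (Noise).** *There is an absolute constant $c_2\ge1$ such that the following event has probability at least $1-\delta$. For all $i\le\bar\imath$ and $\varepsilon\le1$ with*

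$$c_2\kappa^2\lambda i\le\varepsilon^2N,\tag{6}$$

*we have*

$$\|EE^t-I\|\le\varepsilon,\qquad\|\bar E\bar E^t-I\|\le\varepsilon,\qquad\|E\Pi\|\le\varepsilon.\tag{7}$$

Appendix A gives the proof. Applied to the input, the lemma shows that white Gaussian noise of covariance $2I$ satisfies (5) with $\kappa=2$ and $\bar\imath=\lfloor N/(4c_2\lambda)\rfloor$, with probability at least $1-\delta$. We call this a *white input*.

## 3 The Main Projection

*In this section, we project the outputs on the inputs and show that the states affect the result only through their number.*

Put $L=YU^\dagger$ and

$$\hat\Sigma=\begin{pmatrix}I&L^t\\ L&LL^t+Y(I-\Pi)Y^t\end{pmatrix}.\tag{8}$$

If this matrix is singular, we add to it the orthogonal projector on its kernel. It is available from the RQ factorization of $\binom UY$, since $L=R_{21}R_{11}^{-1}$ and $Y(I-\Pi)Y^t=R_{22}R_{22}^t$.

For $\zeta\in\mathbb T$, consider the grid of the $i$ points $z$ with $z^i=\zeta$. The Fourier matrix $\mathcal F$ with blocks $i^{-1/2}z^{-a}I$, $0\le a<i$, is unitary. Apply it to the input part and the output part of $\hat\Sigma$, and group the coordinates by frequency. Call the result $\hat\Sigma_\zeta$. Let $\Sigma_\zeta$ be the block diagonal matrix with the blocks $\Sigma(z)$.

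**Theorem 1 (Main projection).** *Suppose that $UU^t\ge I$, that (7) holds with $\varepsilon\le1/600$, and that the grid avoids $Z_0$. Then*

$$|v^*(\hat\Sigma_\zeta-\Sigma_\zeta)v|\le6\varepsilon\,v^*\Sigma_\zeta v\tag{9}$$

*for all $v$ in a subspace of codimension at most $\nu=2(n+ih^2/\varepsilon^2)$.*

The proof is in Appendix B. Outside this subspace $\hat\Sigma_\zeta$ can be wrong by any amount, and the subspace is unknown.

## 4 A Block Diagonal Fit

*In this section, we recover most blocks of $\Sigma_\zeta$ in relative error, without knowing the subspace or its codimension.*

Let $\mathcal D$ keep the diagonal blocks of a matrix and set the others to zero. Put $p=i(m+l)$ and $\tau=12\varepsilon$.

1. **Scaling.** Start from $W=\|\hat\Sigma_\zeta\|I$. Compute
$$M=W^{1/2}(\hat\Sigma_\zeta+W)^{-1}W^{1/2},\qquad \Gamma=2\mathcal D(M).$$
If $\|\Gamma-I\|_1>1$, replace $W$ by $W^{1/2}\Gamma^{-1}W^{1/2}$ and repeat.

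2. **Fitting.** Start from $X=I/2$. Let $Z$ be $(M-X)/\tau$ with its eigenvalues clipped to $[-1,1]$. If $\|\mathcal D(Z)\|_1>1/4$, replace $X$ by $X+\tau\mathcal D(Z)$ and repeat.

3. **Output.** Clip the eigenvalues of $X$ to $[1/8,7/8]$. Return the blocks $\tilde\Sigma(z)$ of $W^{1/2}(X^{-1}-I)W^{1/2}$.

The first step finds almost every block within a constant factor, whatever its magnitude. The second step reduces the error to order $\varepsilon$.

**Theorem 2 (Block diagonal fit).** *The procedure stops after at most $4p^2\log\operatorname{cond}(\hat\Sigma_\zeta)+16p^2/\tau$ updates. Suppose that $\varepsilon\le1/600$ and that (9) holds on a subspace of codimension at most $\nu$, where $\nu\ge1$. Then*

$$d(\tilde\Sigma(z),\Sigma(z))\le c_1\varepsilon$$

*for all but $O(\nu\log(1/\varepsilon))$ blocks. Here $c_1$ and the implied constant are absolute.*

The proof is in Appendix C.

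## 5 Identification Scheme

*In this section, we obtain an error bound at one horizon, combine several horizons, and show that the resulting rate is optimal up to logarithms.*

### 5.1 One horizon

For $z\in\mathbb T$, let $\tilde\Sigma_{i,\varepsilon}(z)$ be the block at $z$ of the fit on the grid through $z$.

Let $\bar N$ be the power of two with $N\le\bar N<2N$. Call a probability measure $\sigma$ on $\mathbb T$ *admissible* if it is invariant under rotation by $2\pi/\bar N$ and $\sigma(Z_0)=0$. Normalized Lebesgue measure is admissible. So is the uniform measure on almost every grid of $\bar N$ points.

**Theorem 3 (Error estimate).** *Assume (5) and the event of Lemma 1. Let $i\le\bar\imath$ be a power of two and let $\varepsilon\le1/600$ satisfy (6). For every admissible $\sigma$,*

$$\sigma\{z:d(\tilde\Sigma_{i,\varepsilon}(z),\Sigma(z))>c_1\varepsilon\}\ \lesssim\ \Big(\frac ni+\frac{h^2}{\varepsilon^2}\Big)\log\frac1\varepsilon.\tag{10}$$

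**Proof.** By invariance, the left side is the $\sigma$-average of the fraction of bad points on the grid through $z$. Almost every such grid avoids $Z_0$. Apply Theorems 1 and 2 to each grid. $\square$

For an exact model of known order, (10) contains no unknown quantity. It gives a confidence band that holds outside a stated fraction of the frequencies.

### 5.2 Algorithm 1

A long horizon resolves narrow features and a short horizon has little noise. We choose between them at each frequency.

1. For $b=0,1,\dots$, put $\varepsilon_b=2^{-b}/600$. Let $i_b$ be the largest power of two that is at most $\bar\imath$ and satisfies (6) with $\varepsilon=\varepsilon_b$. Stop when no such power exists.
2. Compute $\tilde\Sigma_b(z)=\tilde\Sigma_{i_b,\varepsilon_b}(z)$ for each level $b$.
3. Select the largest $b$ such that $d(\tilde\Sigma_b(z),\tilde\Sigma_{b'}(z))\le2c_1\varepsilon_{b'}$ for all $b'\le b$. Return $\tilde\Sigma(z)=\tilde\Sigma_b(z)$, and from it $\tilde G(z)$ and $\tilde\Phi(z)$.

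If there is no level at all, return $I$. The algorithm uses neither $n$ nor $h$, and it takes polynomial time per frequency.

**Theorem 4 (Uniform error bound).** *Assume (5). On the event of Lemma 1, for every system (1) and every admissible $\sigma$,*

$$\int\min\{1,d(\tilde\Sigma,\Sigma)\}^2\,d\sigma\ \lesssim\ \mathcal E:=\Big(\frac{\kappa^2n\lambda}{N}+h^2\Big)\log^2N+\frac{n\log N}{\bar\imath}.\tag{11}$$

*In particular, consider an exact innovation model with a white input or without input. With probability at least $1-2\delta$,*

$$\int\operatorname{err}^2\ \lesssim\ \frac{n\,(m+l+\log(N/\delta))\log^2N}{N}.\tag{12}$$

The proof is in Appendix D.

### 5.3 A lower bound

**Theorem 5 (Optimality).** *There is an absolute $c_3>0$ with the following property. Let $n\ge4$ and $0<t\le c_3$, and let the input be white or absent. For every estimator $(\tilde G,\tilde\Phi)$ there is an exact, stable, minimum phase innovation model of order at most $n$, started at zero, for which*

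$$\mathbf E\int 1\{\operatorname{err}>t\}\ \ge\ c_3\min\Big\{1,\frac{n(m+l)}{Nt^2}\Big\}.$$

*Consequently the minimax value of $\mathbf E\int\operatorname{err}^2$ is at least a constant times $\min\{1,n(m+l)/N\}$.*

The proof is in Appendix E. Exceptional frequencies are therefore unavoidable. With $m=0$ the theorem concerns the noise spectrum alone.

## 6 A State Space Noise Model

*In this section, we replace $\tilde\Phi$ by the spectrum of a stable, minimum phase model of prescribed degree. Every subproblem is convex.*

Fix $r$ with $n\le r\le2n$. We look for a spectrum $P/\chi$. Here $\chi$ is a scalar and $P$ an $l\times l$ Hermitian trigonometric polynomial, both with real coefficients and of degree at most $r$. The true spectrum has this form with degree $n$, namely $\chi_0=|\det(zI-A)|^2$ and $P_0=\chi_0\Phi$.

Requiring $P/\chi$ to be near $\tilde\Phi$ at one frequency is a convex constraint. Some of these constraints are wrong, and we do not know which. We therefore relax small inconsistent sets of constraints, as in the use of Helly's theorem for unsatisfied linear relations (see Amaldi & Kann, 1998) and the weight reduction of Bar-Yehuda & Even (1981). The analysis uses an error locator polynomial in the manner of Welch & Berlekamp (1986).

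### 6.1 Algorithm 2

1. Choose a grid $z_1,\dots,z_{\bar N}$ with a uniformly random offset. Compute $\tilde\Phi_k=\tilde\Phi(z_k)$ with Algorithm 1. Set all $\gamma_k=1/\bar N$.

2. Impose $\chi(1)=1$ and positivity of $\chi$ and $P$. For $l>1$, positivity is required on all of $\mathbb T$. For $l=1$, it is required only on the grid and at $z=\pm1$.

3. For every $k$ with $\gamma_k<1$, impose
$$\exp(-\sqrt{\gamma_k})\,\chi(z_k)\tilde\Phi_k<P(z_k)<\exp(\sqrt{\gamma_k})\,\chi(z_k)\tilde\Phi_k.\tag{13}$$
If the problem is infeasible, find an inclusion minimal infeasible set of constraints (13) by trying to delete them one at a time. Increase each of its $\gamma_k$ by $1/\bar N$, and repeat this step.

4. If $l=1$, view $\chi$ and $P$ as polynomials in $x=\cos\omega$. Between consecutive points where positivity was imposed, each has an even number of roots. Pair these roots, and replace each factor $(x-x')(x-x'')$ by $(x-x')^2+\bar N^{-4}$.

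5. Return $\hat\Phi=P/\chi$ and its stable, minimum phase spectral factor.

For $l=1$ the feasibility problems are linear programs. For $l>1$ they are linear matrix inequalities, because a positive definite trigonometric polynomial is one that has a positive definite Gram matrix.

By the Fejér–Riesz theorem, step 5 gives an ARMA$(r,r)$ model with a scalar autoregressive polynomial. It has an innovation realization with at most $rl$ states.

### 6.2 Accuracy

**Theorem 6 (Noise model).** *Algorithm 2 solves $O(N^3)$ feasibility problems. Under the assumptions of Theorem 4, and for almost every offset,*

$$\int\min\{1,d(\hat\Phi,\Phi)\}^2\ \lesssim\ l^2\,\frac{r+1}{r-n+1}\,\mathcal E.\tag{14}$$

*For one output the algorithm runs in polynomial time. It then returns a model of order at most $2n$ with error $\lesssim\mathcal E$, or one of order at most $n$ with error $\lesssim n\mathcal E$.*

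The proof is in Appendix F.

## 7 Connection with existing algorithms

### 7.1 N4SID and periodogram methods

Van Overschee & De Moor (1994) interpret their projection as a bank of Kalman filters that have not reached steady state. Their error in the noise model disappears only when these filters converge. Theorem 1 uses only the dimension of the initial state, so the speed of convergence plays no role.

Averaged periodograms, and the likelihood of Whittle (1953), use the diagonal blocks of the covariance matrix in the Fourier basis. One large term of rank one can ruin all of these blocks. Step 1 of section 4 replaces the Kullback-Leibler divergence behind this choice by the Bhattacharyya distance, in whose stationarity equation each direction has bounded influence.

### 7.2 Maximum likelihood

Let $y=H_\circ e$ be a stationary Gaussian process in innovation form, of any order, with $H_\circ(\infty)$ invertible and spectrum $\Phi_\circ$. For a square model $H$ that is stable and has a stable causal inverse, put $V=H^{-1}H_\circ$. Its excess negative log likelihood per sample is

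$$\mathrm{KL}(H)=\tfrac12\Big(\int\|V\|_F^2-l\Big)-\log|\det V(\infty)|.$$

Let $\mathrm{KL}_n$ be the infimum over such models of order at most $n$. This is the value at the global optimum of the expected likelihood.

**Corollary 1 (Undermodelling).** *With $m=0$, $q=l$ and $\delta=1/N$, Algorithm 1 satisfies*

$$\mathbf E\int\min\{1,d(\tilde\Phi,\Phi_\circ)\}^2\ \lesssim\ \log^2N\ \inf_{n\ge1}\Big(\mathrm{KL}_n+\frac{n(l+\log N)}{N}\Big).$$

*For $l=1$ and a given $n$, the ARMA$(2n,2n)$ model of Algorithm 2 satisfies the bound for that $n$.*

**Proof.** Fix $H$, and rotate $e$ so that $V(\infty)$ is positive definite. The data satisfy (1) with $s=(V-I)e$. Since $v^2-1-2\log v\ge(v-1)^2$ for $v>0$,

$$\mathbf Eh^2=\int\|V-I\|_F^2\le2\,\mathrm{KL}(H).$$

Also $\min\{1,d(HH^*,\Phi_\circ)\}\le4\|V-I\|$ at each frequency. Now use the triangle inequality and take expectations in (11) or (14). The complement of the event of Lemma 1 contributes at most $1/N$. $\square$

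### 7.3 Coloured random inputs

Suppose the input is generated by an exact model of order $n_u$ without inputs, independently of $e$, and has an almost everywhere nonsingular spectrum $\Phi_u$. Then $(u,y)$ is the output of a model of order $n+n_u$ without inputs. Apply Theorem 4 to it and use the congruence argument of (4). This bounds the mean square of

$$\min\{1,\|\Phi^{-1/2}(\tilde G-G)\Phi_u^{1/2}\|\}.$$

That is the normalization in Ljung's formula, and no condition number of the input appears.

## 8 Examples

The first example of Van Overschee & De Moor (1994) has $n=m=l=1$ and a noise zero at $0.9996$. With a white input and $\delta=1/N$, Algorithm 2 returns a first order noise model with error $O(\log^3N/N)$ in the sense of (14). The bound is unchanged if the zero is moved onto the circle.

For a harder case, take $m=0$ and $H(z)=((z-1)/(z+1))^n$, so that $\Phi=\tan^{2n}(\omega/2)$. There is no stationary solution and no stable inverse. Over the frequencies that $N$ samples resolve, $\Phi$ varies by a factor of about $N^{4n}$. The bound (12) is still linear in $n$.

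## 9 Conclusions

For Gaussian systems with a nonsingular noise spectrum, the stochastic subsystem can be identified in truncated relative error at the rate given by the number of parameters, up to logarithms. No information on poles, zeros or Hankel singular values is needed. For one output, an ARMA model of the true order is obtained in polynomial time.

The results have limits. The error measure allows a small set of bad frequencies, so it does not bound the $H_\infty$ error or the prediction error. The deterministic subsystem is estimated as a frequency response and is not realized in state space form. The absolute constants are large, and we report no numerical experiments.

Two questions remain open. One is whether the factor $n$ at exact order can be removed. The other is whether a multivariable noise model with $O(n)$ states can attain (12) in polynomial time.

## Appendices

### A Proof of the noise lemma

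Condition on the input. We use the Hanson–Wright inequality (Rudelson & Vershynin, 2013). For a standard Gaussian vector $g$ and a complex matrix $Q$,

$$|g^tQg-\mathbf Eg^tQg|\lesssim\|Q\|_F\sqrt t+\|Q\|t$$

with probability at least $1-4\exp(-t)$.

The norm of a block Toeplitz matrix is at most the supremum of its symbol. For a symbol of degree less than $i$, Bernstein's inequality bounds this supremum by twice the maximum over $7i$ equispaced points. Matrix norms are bounded, up to a factor two, by maxima over $1/4$-nets of unit spheres. These nets have at most $81^q$ and $81^m$ points. Taking $t$ to be a large multiple of $\lambda$ therefore allows a union bound over all nets and horizons.

**The padded matrix.** The matrix $N(\bar E\bar E^t-I)$ is block Toeplitz. For a unit vector $v$, the quadratic form of its symbol is

$$\sum_{|a-a'|<i}z^{a-a'}(v^*e_a)(e_{a'}^tv)$$

minus its mean. The matrix of this Gaussian form has operator norm at most $2i$ and squared Frobenius norm at most $2iN$. Hence

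$$\|\bar E\bar E^t-I\|\lesssim\sqrt{i\lambda/N}+i\lambda/N.$$

**The corners.** The first and last $i-1$ columns of $\bar E$ are submatrices of padded matrices of records of length $i$. The same bound, applied to these records, shows that their squared norms are $\lesssim i\lambda/N$. Removing them gives the bound for $EE^t$.

**The cross term.** The matrix $N\bar E\bar U^t$ is block Toeplitz. Between unit vectors $v$ and $w$ its symbol is

$$\sum_a(v^*e_a)\,\xi_a,\qquad \xi_a=\sum_{|k|<i}z^ku_{a-k}^tw.$$

Splitting the last sum into two windows and using (5) gives $\sum_a|\xi_a|^2\le4i\kappa^2N$. The Gaussian tail bound then gives $\|\bar E\bar U^t\|\lesssim\kappa\sqrt{i\lambda/N}$. The corners contribute at most the same order. Finally $\|E\Pi\|\le\|EU^t\|$, because $UU^t\ge I$. $\square$

### B Proof of the projection theorem

Let $f_k=e_k+s_k$. Multiply the state equation at time $t+a$ by $z^{-a}$ and sum over $0\le a<i$. Since $z^i=\zeta$,

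$$(zI-A)\sum_az^{-a}x_{t+a}=\sum_az^{-a}(Bu_{t+a}+Kf_{t+a})+z(x_t-\zeta^{-1}x_{t+i}).$$

The vector $x_t-\zeta^{-1}x_{t+i}$ is the same for all points of the grid. Therefore

$$\mathcal FY=\mathbf G\mathcal FU+\mathbf H\mathcal F(E+S)+\mathbf T,\qquad\operatorname{rank}\mathbf T\le n,$$

where $\mathbf G$ and $\mathbf H$ are block diagonal with blocks $G(z)$ and $H(z)$.

We have $\|S\|_F^2\le ih^2$. The singular value decomposition thus gives $S=S_1+S_2$, with $\|S_1\|\le\varepsilon$ and $\operatorname{rank}S_2\le ih^2/\varepsilon^2$. Put $E'=E+S_1$.

Consider $v=(v_1,v_2)$, split into its input and output parts, with $v_2$ orthogonal to the ranges of $\mathbf T$ and $\mathbf H\mathcal FS_2$. These vectors form a subspace of codimension at most $\nu/2$. Put

$$\alpha^*=(v_1^*+v_2^*\mathbf G)\mathcal F,\qquad\beta^*=v_2^*\mathbf H\mathcal F.$$

Before the correction on the kernel,

$$v^*\Sigma_\zeta v=|\alpha|^2+|\beta|^2,\qquad v^*\hat\Sigma_\zeta v=|\alpha^*+\beta^*E'U^\dagger|^2+|\beta^*E'(I-\Pi)|^2.$$

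The difference of the two forms is

$$2\operatorname{Re}(\beta^*E'U^\dagger\alpha)+\big(|\beta^*E'U^\dagger|^2-|\beta^*E'\Pi|^2\big)+\beta^*(E'E'^t-I)\beta.$$

Now $\|E'U^\dagger\|\le\|E'\Pi\|\le2\varepsilon$, and $\|E'E'^t-I\|\le\varepsilon+2\varepsilon\sqrt{1+\varepsilon}+\varepsilon^2$. The difference is thus at most $6\varepsilon(|\alpha|^2+|\beta|^2)$ in modulus.

It follows that the kernel of the uncorrected matrix meets this subspace only in zero, so it has dimension at most $\nu/2$. Restrict further to the vectors orthogonal to the kernel. The correction vanishes on them, and the total codimension is at most $\nu$. $\square$

### C Proof for the block diagonal fit

We drop the subscript $\zeta$.

**Termination of step 1.** The function

$$\phi(W)=\log\det\tfrac12(\hat\Sigma+W)-\tfrac12\log\det W-\tfrac12\log\det\hat\Sigma$$

is nonnegative by concavity of $\log\det$. Initially it is at most $\frac p2\log\operatorname{cond}\hat\Sigma$. Concavity also shows that an update changes it by at most

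$$\operatorname{tr}M(\Gamma^{-1}-I)+\tfrac12\log\det\Gamma=-\tfrac12\operatorname{tr}(\Gamma-I-\log\Gamma)\le-\tfrac18\|\Gamma-I\|_F^2\le-\frac1{8p}.$$

Here we used $0<\Gamma<2I$, and $g-1-\log g\ge(g-1)^2/4$ for $0<g\le2$.

**Termination of step 2.** Let $\psi$ be the Huber function, with $\psi(0)=0$ and with $\psi'$ equal to clipping to $[-\tau,\tau]$. The gradient of $\operatorname{tr}\psi$ is the projection on an operator norm ball, so it is 1-Lipschitz in the Frobenius norm.

Step 2 is gradient descent with unit step for $\operatorname{tr}\psi(M-X)$ over block diagonal $X$. Each update decreases this function by at least $\frac12\tau^2\|\mathcal D(Z)\|_F^2\ge\tau^2/(32p)$. Its initial value is at most $\tau p/2$.

**A decomposition.** Let $W$ be the final scaling, and put $M_0=W^{1/2}(\Sigma+W)^{-1}W^{1/2}$. This matrix is block diagonal, and both $M$ and $M_0$ lie between $0$ and $I$. We claim that

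$$M-M_0=\Xi+R_1-R_2,\qquad\|\Xi\|\le\tau,\quad0\le R_1,R_2\le I,\quad\operatorname{rank}R_1,\operatorname{rank}R_2\le\nu.\tag{15}$$

By (9), the forms $M^{-1}$ and $M_0^{-1}$ agree within relative error $6\varepsilon$ on a subspace of codimension at most $\nu$. Let the columns of $Q$ be a basis of this subspace. For any $T\ge I$,

$$T^{-1}=Q(Q^*TQ)^{-1}Q^*+R,\qquad0\le R\le I,\quad\operatorname{rank}R\le\nu,$$

because $T^{1/2}RT^{1/2}$ is the projector on the orthogonal complement of the range of $T^{1/2}Q$.

Apply this with $T=M^{-1}$ and with $T=M_0^{-1}$. The two first terms lie between $0$ and $I$, and their ratio lies between $(1+6\varepsilon)^{-1}$ and $(1-6\varepsilon)^{-1}$. They therefore differ by at most $\tau$ in norm, which proves (15).

**Effect of step 1.** Let $\mathcal P$ be the spectral projector of $M_0$ for the eigenvalues below $1/4$, and let $k$ be its rank. It is block diagonal. The stopping rule and (15) give

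$$\frac{k-1}2\le\operatorname{tr}\mathcal PM\le\frac k4+k\tau+\nu.$$

Hence $k\le8\nu+4$. In the same way at most $8\nu+4$ eigenvalues exceed $3/4$.

**Effect of step 2.** Let $X$ be the final matrix of step 2, and put $\Delta=M_0-X$. For $t\ge6\tau$, let $\mathcal P$ now be the spectral projector of $\Delta$ for $(t,2t]$, of rank $k$. It is block diagonal, so $\operatorname{tr}\mathcal PZ\le1/4$ by the stopping rule.

The range of $\mathcal P$ contains a subspace of dimension at least $k-2\nu$ on which $R_1$ and $R_2$ vanish. A unit vector $v$ in this subspace satisfies

$$|(M-X-\tfrac32tI)v|\le\tfrac12t+\tau.$$

Its squared projection on the eigenvectors of $M-X$ with eigenvalues below $\tau$ is therefore at most

$$\Big(\frac{t/2+\tau}{3t/2-\tau}\Big)^2\le\frac14.$$

On the other eigenvectors $Z$ is the identity, and everywhere $Z\ge-I$. Thus $v^*Zv\ge1/2$. Summing over an orthonormal basis of the range of $\mathcal P$ gives

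$$\tfrac14\ge\tfrac12(k-2\nu)-2\nu,\qquad\text{so}\qquad k\le6\nu+\tfrac12.$$

For $t\ge6$ we can use $\|M-M_0\|\le1$ in place of (15). Then every unit vector in the range of $\mathcal P$ has $v^*Zv\ge1/2$, and so $k=0$.

Negative eigenvalues are treated in the same way. Summing over dyadic intervals shows that at most $(12\nu+1)\lceil\log_2(1/\tau)\rceil$ eigenvalues of $\Delta$ exceed $6\tau$ in modulus.

**Conclusion.** Discard every block that contains one of the exceptional eigenvalues counted above. In the remaining blocks, $\frac14I\le M_0\le\frac34I$ and $\|X-M_0\|\le6\tau\le\frac18$. Step 3 therefore does not clip them, and $\|X^{-1}-M_0^{-1}\|\le192\tau$.

Both $X^{-1}-I$ and $M_0^{-1}-I$ are at least $I/7$ there, so their distance $d$ is at most $1344\tau$. The congruence by $W^{1/2}$ maps them to $\tilde\Sigma(z)$ and $\Sigma(z)$. $\square$

### D Proof of the uniform error bound

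If there is no level, then $\mathcal E\gtrsim1$ and there is nothing to prove. Otherwise let $\bar b$ be the last level. Then $N^{-1}\le\varepsilon_{\bar b}^2\lesssim\kappa^2\lambda/N$, and $\bar b\lesssim\log N$.

Put $\theta=\kappa^2n\lambda/N+h^2$. Let $\mathcal B_b$ be the exceptional set of Theorem 3 at level $b$. The choice of $i_b$ gives

$$\sigma(\mathcal B_b)\lesssim\Big(\frac n{\bar\imath}+\frac\theta{\varepsilon_b^2}\Big)\log N.$$

Suppose that $z$ lies outside $\mathcal B_0\cup\dots\cup\mathcal B_b$. By the triangle inequality, level $b$ passes the test in step 3. The selected level is then at least $b$, and its estimate is within $2c_1\varepsilon_b$ of $\tilde\Sigma_b(z)$. Hence $d(\tilde\Sigma,\Sigma)\le3c_1\varepsilon_b$ at $z$. It follows that

$$\pi_b:=\sigma\{d(\tilde\Sigma,\Sigma)>3c_1\varepsilon_b\}\lesssim\Big(\frac{(b+1)n}{\bar\imath}+\frac\theta{\varepsilon_b^2}\Big)\log N.$$

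The integral in (11) is at most

$$(3c_1\varepsilon_{\bar b})^2+\pi_0+\sum_{b=1}^{\bar b}(3c_1\varepsilon_{b-1})^2\pi_b\ \lesssim\ \theta\log^2N+\frac{n\log N}{\bar\imath}.$$

For (12), use (4) and the values of $\kappa$ and $\bar\imath$ given in section 2.3. $\square$

### E Proof of the lower bound

We use Assouad's method. Let $\beta$ be a small absolute constant, and suppose $t\le\beta^2$. Put

$$a=t/\beta,\qquad n'=\lfloor n/4\rfloor,\qquad\rho=\max(m,l),\qquad w=c\min\{1/n',\ \rho/(Na^2)\},$$

where $c$ is small compared with $\beta$.

For $1\le k\le n'$, let $z_k\in\mathbb T$ have argument $\pi/4+\pi k/(2n')$, and define

$$g_k(z)=\Big(\frac{wz_k}{z-(1-w)z_k}\Big)^2+\Big(\frac{w\bar z_k}{z-(1-w)\bar z_k}\Big)^2.$$

This function is real, stable, strictly proper and of order four. Each of its terms equals one at its own centre, and is $\lesssim w^2/(w^2+\omega^2)$ in modulus at angular distance $\omega$ from it. Hence $\int|g_k|^2\lesssim w$ and $\sum_k|g_k|\le2$. Moreover there are disjoint arcs $I_k$, of length a fixed multiple of $w$, on which

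$$|g_k-1|+\sum_{k'\ne k}|g_{k'}|\le\beta.$$

Choose independent uniform sign vectors $v_k\in\{\pm\rho^{-1/2}\}^\rho$. Let $\mathbf e$ be the first unit vector of $\mathbb R^l$.

- If $m\ge l$, take $H=I$ and $G=a\sum_kg_k\,\mathbf e\,v_k^t$.
- If $l>m$, take $G=0$ and $H=I+a\sum_kg_k\,v_k\mathbf e^t$.

These systems have order at most $n$, and $\|H-I\|\le1/2$ on $\mathbb T$. They are stable and minimum phase.

**The signs are hard to test.** Flipping one sign changes the system by a transfer matrix $\Delta$ with $\int\|\Delta\|_F^2\lesssim a^2w/\rho$. In the first case the Kullback-Leibler divergence between the two records is at most $N\int\|\Delta\|_F^2$. In the second case it equals $\frac12\|T^{-1}(T'-T)\|_F^2$, where $T$ and $T'$ are the unit lower triangular Toeplitz matrices of the two noise models. This is at most $2N\int\|\Delta\|_F^2$.

For small $c$ the divergence is at most $1/8$. By Pinsker's inequality, every test of a single sign then errs with probability at least $3/8$.

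**An accurate estimate reveals the signs.** On $I_k$, in the first case, the first row of $G/a$ is $v_k^t+O(\beta)$. In the second case the first column of $(\Phi-I)/a$ is $v_k+\mathbf e\mathbf e^tv_k+O(\beta)$.

Draw $z$ uniformly from $I_k$. If $\operatorname{err}(z)\le t$, the estimate at $z$ determines $v_k$ with Euclidean error $O(\beta)\le1/4$. Rounding to signs then gets at most a fraction $1/16$ of them wrong. Consequently

$$\Pr\{\operatorname{err}(z)>t\}\ge\tfrac38-\tfrac1{16}.$$

Summing over the arcs shows that the expected measure of $\{\operatorname{err}>t\}$ is $\gtrsim n'w$, on average over the signs. Some choice of signs attains this average. $\square$

### F Proof for the noise model

For almost every offset, the grid avoids $Z_0$ and $\pm1$, and contains no conjugate pair. Put $d_k=d(\tilde\Phi_k,\Phi(z_k))$. Theorem 4, applied to the uniform measure on the grid, gives

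$$\bar N^{-1}\sum_k\min\{1,d_k^2\}\lesssim\mathcal E.\tag{16}$$

Call an active constraint (13) *wrong* if $d_k^2\ge\gamma_k$.

**Minimal infeasible sets are small.** The pair $(\chi,P)$ has at most $\mu=(r+1)(l^2+1)$ real coefficients, and the normalization removes one. Each constraint (13), together with step 2, defines a convex set. By Helly's theorem, a minimal infeasible set has at most $\mu$ members.

**They contain many wrong constraints.** Consider a set of constraints of which at most $(r-n)/2$ are wrong. Let $\mathcal V$ consist of the wrong points and their conjugates. At a conjugate point $\bar v$, define $\tilde\Phi(\bar v)$ to be the entrywise conjugate of $\tilde\Phi(v)$. Put $\ell(z)=\prod_{v\in\mathcal V}|z-v|^2$ and

$$\chi=(\chi_0+\eta)\ell+\eta'\sum_{v\in\mathcal V}\frac{\ell}{|z-v|^2},\qquad P=(P_0+\eta I)\ell+\eta'\sum_{v\in\mathcal V}\frac{\ell}{|z-v|^2}\,\tilde\Phi(v).$$

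For $\eta,\eta'>0$ these are trigonometric polynomials with real coefficients and degree at most $r$. They are positive definite on $\mathbb T$, and $P/\chi=\tilde\Phi$ at every wrong point.

At the other points of the set, $P/\chi$ tends to $\Phi$ as $\eta,\eta'\to0$. The strict inequalities (13) therefore hold there for small $\eta$ and $\eta'$. After normalization, the set is feasible. Every infeasible set thus has at least $(r-n+1)/2$ wrong members.

**The total relaxation.** Each round increases some $\gamma_k$, so there are at most $\bar N^2$ rounds. Each round solves at most $\bar N+1$ feasibility problems.

The point $z_k$ can be a wrong member of the selected set at most $\bar N\min\{1,d_k^2\}$ times. The number of rounds is therefore at most

$$\frac{2\bar N}{r-n+1}\sum_k\min\{1,d_k^2\}.$$

Each round adds at most $\mu/\bar N$ to $\sum_k\gamma_k$. At termination,

$$\sum_k\gamma_k\le1+\frac{2\mu}{r-n+1}\sum_k\min\{1,d_k^2\}.$$

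Let $\Phi'=P/\chi$ be the solution found in step 3. For $l=1$, take its absolute value. At each grid point, $\min\{1,d(\Phi',\tilde\Phi_k)^2\}\le\gamma_k$. With (16) and the triangle inequality, this proves (14) for $\Phi'$ with the grid average in place of the integral.

**Between the grid points.** The boundary of $\{d(\Phi',\Phi)>t\}$ consists of singular points of $\Phi$ or $\Phi'$, and of zeros of the trigonometric polynomials

$$\det\big(\chi_0P\pm\exp(\pm t)\,\chi P_0\big).$$

These polynomials have degree at most $l(r+n)$, and they vanish identically for only finitely many $t$. For all other $t$, the set is a union of $O(lr)$ arcs and points. Its Lebesgue measure therefore exceeds its grid measure by $O(lr/\bar N)$.

Multiply by $2t$ and integrate over $0<t<1$. Since $q\ge l$, the extra term is $\lesssim\mathcal E$. This proves (14) for $\Phi'$, and completes the case $l>1$.

**The repair for one output.** After step 4, neither polynomial has a root in $[-1,1]$, and both are positive at $x=1$. Both are therefore positive on $\mathbb T$.

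Two paired roots are $\cos\alpha'$ and $\cos\alpha''$ with $|\alpha'-\alpha''|\le2\pi/\bar N$. Write each difference of cosines as a product of two sines. A shift of $\log|\sin|$ by at most $2\pi/\bar N$ changes it by $\lesssim\log\bar N/\bar N$ in $L^1$. Hence

$$\int\Big|\log\Big|\frac{\cos\omega-\cos\alpha''}{\cos\omega-\cos\alpha'}\Big|\Big|\lesssim\frac{\log\bar N}{\bar N}.$$

The set $\{|\cos\omega-\cos\alpha'|\le t\}$ has measure $\lesssim\sqrt t$, so also

$$\int\log\Big(1+\frac{\bar N^{-4}}{(\cos\omega-\cos\alpha')^2}\Big)\lesssim\frac1{\bar N}.$$

There are at most $r$ pairs. Thus $\int|\log(\hat\Phi/\Phi')|\lesssim r\log\bar N/\bar N\lesssim\mathcal E$. The inequality $\min\{1,t^2\}\le|t|$ and the triangle inequality give (14). $\square$
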